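# A Sharp Collusion Threshold for Differentially Private Federated Learning with Unannounced Participants

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated learning, a server trains a model for $T$ rounds, each time with $r$ devices drawn at random from a population of $n$. Secure aggregation removes the need to trust the server within a round, but a trusted server can also keep secrets across rounds and thereby add far less noise. We determine when cryptography can recover this advantage if participants are not known before their round and up to $c$ devices collude with the server. Our lower bounds allow any trusted setup, device memory and secure computation within a round, and they need only computational privacy. In a large population there is a sharp threshold at $c=rT$. Just below it, any private centralized algorithm can be run on a constant fraction of the participants' data. Just above it, every protocol, for every task, loses a factor $\tilde\Omega(\sqrt T)$ in its effective privacy budget. For convex learning, independent noise in each round then has the optimal privacy cost. We also find the minimax error of running sums under zero-concentrated differential privacy (zCDP) as a function of the number of rounds and colluders.

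## I. Introduction

Phones and other edge devices hold data that are useful for learning and too sensitive to collect. Federated learning leaves these data in place. In each round the server contacts a small *cohort* of devices and combines their updates. Devices come and go, so the members of a cohort are often unknown until its round begins.

The updates can reveal individual records to an untrusted server. Hu, Guo and Gong [1] address this with Gaussian noise, secure aggregation [2] and zCDP accounting. Their devices exchange pairwise seeds at enrollment, cohorts are drawn afresh in every round, and some devices may collude with the server. The noise is pooled within a cohort but is independent across rounds, so it accumulates.

A trusted server can avoid this accumulation by correlating its noise over time [3]. Recent protocols do the same cryptographically [4], [5], but each cohort must pass secrets to successors whose identities it already knows. It is natural to expect better cryptography to remove this requirement. After all, the devices of [1] share keys with everyone who could come next. Existing lower bounds [6]–[9] do not decide the matter, because they are information-theoretic and concern restricted classes of protocols.

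We show that the answer depends on whether the participants outnumber the colluders. Suppose each device holds $m$ records. Let $N=mrT$ be the number of record uses, and let $k=rT/n$ be the expected number of rounds in which a device takes part. Our contributions are the following.

- **An impossibility theorem for every task.** Fix $\gamma>0$ and let $c\ge(1+\gamma)rT$. Every protocol with privacy budget $\epsilon$ can be emulated by a centralized algorithm whose budget times sample size is $\tilde O(\epsilon N/\sqrt T)$. For a trusted server this product is $\epsilon N$ (Theorem 1).
- **Sharpness.** If $c\le(1-\gamma)rT$ and the population is large, any private centralized algorithm on $\gamma N/4$ records can be implemented (Theorem 2).
- **Optimality of independent noise.** Above the threshold, convex learning in dimension $d$ under $\rho$-zCDP has excess risk $\Omega(\min\{1,\sqrt{dT/\rho}/N\})$. This is the privacy cost of noisy gradient descent with secure aggregation (Corollary 1).
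- **The minimax error of running sums.** Up to logarithmic factors, the optimal mean squared error is
$$\frac d\rho\,\max\{1,k\}\Big(k+\min\Big\{T,\frac cr\Big\}\Big).$$
The bounds agree up to constants once $k$ exceeds a squared logarithm (Theorem 3).

Section II gives background and Section III the model. Section IV presents the attack behind our lower bounds. Sections V and VI derive its consequences for privacy and utility. Section VII discusses related work and Section VIII concludes. All proofs are in the Appendix.

## II. Preliminaries

Two datasets are *adjacent* if one is obtained from the other by replacing a record.

**Definition 1 (DP).** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-differentially private if
$$\mathbb E\,\phi(\mathcal M(D))\le e^\epsilon\,\mathbb E\,\phi(\mathcal M(D'))+\delta$$
for all adjacent $D,D'$ and all tests $\phi$ with values in $[0,1]$. It is *computationally* $(\epsilon,\delta)$-DP if this holds for tests computed by polynomial-size circuits [11].

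**Definition 2 (zCDP [10]).** A mechanism is $\rho$-zCDP if, for every $\alpha>1$, the Rényi divergence of order $\alpha$ between its outputs on adjacent datasets is at most $\alpha\rho$.

We use three standard facts.

1. Adding $\mathcal N(0,\sigma^2\mathbf I)$ to a function of $\ell_2$-sensitivity $s$ is $s^2/(2\sigma^2)$-zCDP. The parameters add under composition and are preserved by post-processing [10].
2. Shamir sharing [12] gives each device one value of a random polynomial of degree at most $c$, over a finite field, whose constant term is the secret. Any $c$ shares are uniform and independent of the secret, and any $c+1$ determine it.
3. Every binomial or hypergeometric variable $X$ satisfies [13, Theorem 4]
$$\mathbb E\,e^X\le\exp\big((e-1)\,\mathbb EX\big).\tag{1}$$

## III. System Modeling and Problem Formulation

### A. Federated Learning System

There are a server and $n$ devices with $m$ records each. We write $N=mrT$, $k=rT/n$ and $k_+=\max\{1,k\}$. A *protocol* has the following form.

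1. A trusted setup gives the server and the devices arbitrarily correlated initial states. These are independent of the data.
2. In round $t$, a cohort $\Omega_t$ of $r$ devices is chosen uniformly, together with fresh coins $\omega_t$. The *draw* $Z_t=(\Omega_t,\omega_t)$ is independent of the data and of everything earlier.
3. An arbitrary function gives new states to the server and the members of $\Omega_t$. Its inputs are $t$, $Z_t$, their current states and the data that these devices hold. Other devices are offline and keep their states.
4. Outputs are functions of the server's state.

Step 3 gives each round an ideal trusted party that keeps nothing afterwards. The model therefore covers the scheme of [1], any local training rule, and homomorphic or threshold encryption. It also covers ciphertexts left at the server for later cohorts, and devices that cancel their own earlier noise. It excludes advance knowledge of cohorts, a trusted helper that stays online, and an outside party that certifies which cohorts were drawn.

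In a *learning* task the records are fixed from the start. In the *running sum* task, which underlies training with correlated noise [3], each record is a sequence of $T$ vectors in the unit ball of $\mathbb R^d$. The $t$-th vector becomes available to its device in round $t$, as a gradient would. Let $s_t$ be the sum of the $t$-th vectors of all records held by $\Omega_t$. After round $t$ the server outputs $\hat S_t$, and its error is
$$V=\sup_D\,\max_{t\le T}\ \mathbb E\,\big\|\hat S_t-(s_1+\dots+s_t)\big\|^2 .$$

### B. Threat Model

The server colludes with a set $\mathcal C$ of at most $c\le n/2$ devices, fixed before training. Everyone follows the protocol. The coalition's *view* consists of the schedule $\Omega=(\Omega_1,\dots,\Omega_T)$, the data of $\mathcal C$, and all states ever held by the server or by $\mathcal C$.

A protocol is $(\epsilon,\delta)$-DP if, for every such $\mathcal C$, the view is $(\epsilon,\delta)$-DP with respect to the records outside $\mathcal C$. It is $(\rho,\delta)$-zCDP if, for every $\mathcal C$, with probability at least $1-\delta$ over $\Omega$ the view conditioned on $\Omega$ is $\rho$-zCDP with respect to those records. The guarantee stated in [1] is also conditional on the schedule. Whenever privacy is computational, the protocol is assumed to run in polynomial time.

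Our utility bounds use only the following consequence of these notions.

**Lemma 1.** *Let $\rho\le1$, and let the protocol be $(\rho,\delta)$-zCDP or computationally $(\sqrt\rho,\delta)$-DP. Let $\mathsf v,\mathsf v'$ be the views on datasets that differ in one record outside $\mathcal C$. Then every test with $|\phi|\le1$, efficient in the computational case, satisfies*
$$\mathbb E\phi(\mathsf v)-\mathbb E\phi(\mathsf v')\le3\sqrt\rho\ \mathbb E\sqrt{\mathbb E[\phi(\mathsf v')^2\mid\Omega]}+2\delta.\tag{2}$$

*Proof:* See Appendix A.

## IV. Our Branching Attack

### A. Replaying Training with Colluding Devices

Nothing that exists after round $t$ identifies the next cohort. The coalition can therefore copy its states at that time and finish the protocol in private, with cohorts made of its own members. This is the residual-function leakage observed by Halevi, Lindell and Pinkas [14].

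Comparing a replay from round $t$ with a replay from round $t-1$ should expose the contribution of cohort $t$. One replay is not enough, however. The protocol can make its noise a pseudorandom function of the whole schedule, so that the two replays carry unrelated noise. Averaging many independent replays would remove this noise, but each replay would need a new set of colluders.

### B. Averaging Many Replays with Few Colluders

We instead prepare one spare cohort for every round and a second one for a small random fraction of the rounds. Choosing among them yields exponentially many replays, whose average is stable enough for our purpose.

Fix $\gamma\in(0,1]$ and a window of $L$ consecutive rounds with $(1+\gamma)rL\le c$. Number these rounds $1,\dots,L$. Let $F(Z_1,\dots,Z_L)$ be a vector that the server outputs at the end of the window. Its dependence on the data, the setup and earlier rounds is left implicit.

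**Algorithm 1: Branching attack with $R$ samples**

*Before training:*

1. Draw independent $b_1,\dots,b_L\in\{1,2\}$ with $\Pr[b_l=2]=\gamma/2$, and condition on $\sum_lb_l\le(1+\gamma)L$.
2. Generate independent spare draws $Z_l^1,Z_l^2$ for each $l$, distributed like the real ones.
3. Let $\mathcal C$ be the union of the cohorts in the draws $Z_l^j$ with $j\le b_l$.

*After training:*

4. For $l=0,\dots,L$, define
$$M_l=\mathbb E_j\,F\big(Z_1,\dots,Z_l,Z_{l+1}^{j_{l+1}},\dots,Z_L^{j_L}\big),$$
where the indices $j_s$ are independent and uniform on $\{1,\dots,b_s\}$.
5. Estimate each $M_l$ by the mean $\tilde M_l$ of $R$ independent samples, and set $\Delta_l=\tilde M_l-\tilde M_{l-1}$.
6. For each device $i$, output $U_i=\sum_{l:\,i\in\Omega_l}\Delta_l$.

The coalition has at most $c$ members and is independent of the real execution. By symmetry, $\Pr[i\notin\mathcal C]$ is the same for all $i$, and it is at least $1/2$. Step 5 uses only the view and simulates at most $RL^2$ rounds, so the attack is efficient.

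The next lemma says that the increments are small in total, while $U_i$ retains the whole effect of device $i$ on the mean output.

**Lemma 2.** *Let the dataset $D$ be fixed, or random and independent of the setup, the draws and the attack.*

*(a) If $\|F\|\le1$, then $\sum_l\mathbb E\|\Delta_l\|^2\le16/\gamma+2L/R$.*

*(b) If $F\in[0,1]$ and $\mathbb EF=u$, then*
$$\sum_l\mathbb E|\Delta_l|\le8u\sqrt{L\ln(1/u)/\gamma}+2L/\sqrt R .$$

*(c) For bounded $F$ and every device $i$,*
$$\mathbb E[U_i\mid D,\,i\notin\mathcal C]=\mathbb E[F\mid D]-\mathbb E[M_0\mid D,\,i\notin\mathcal C].$$

*Proof:* See Appendix B.

## V. Privacy Analysis

A protocol that withstands Algorithm 1 is much more private than it was designed to be. For a learning protocol $\Pi$, let $\mathcal A_\Pi$ be the following centralized algorithm. It takes $nm$ records, assigns them to the devices by a uniformly random permutation, runs $\Pi$, and returns the server's output. On i.i.d. data, $\mathcal A_\Pi$ and $\Pi$ have the same output distribution.

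**Theorem 1 (Above the threshold).** *Let $(1+\gamma)rT\le c\le n/2$ and $\epsilon\le1$, and let $\Pi$ be $(\epsilon,\delta)$-DP. For every $\beta\in(0,1/2]$, the algorithm $\mathcal A_\Pi$ is $(\epsilon',\delta')$-DP, where*
$$\epsilon'\cdot nm=500\,\epsilon N\sqrt{\frac{\ln(1/\beta)}{\gamma T}},\qquad\delta'=10T\delta+(1+\epsilon')\beta .$$
*If $\Pi$ is only computationally DP and $1/\beta$ is polynomial, the conclusion holds computationally.*

*Proof:* See Appendix C.

Centralized lower bounds for statistical tasks typically depend on the budget through its product with the sample size. Theorem 1 transfers them to our model with $\tilde O(\epsilon N/\sqrt T)$ in place of $\epsilon N$. In the computational case it transfers those proved by efficient attacks. For $r=m=1$ the loss is the familiar one of local privacy, even though the devices may share arbitrary keys.

The colluders need never be selected for a real round. For example, a coalition of one percent of a billion devices is large enough for any run with five million participations. The required size cannot be lowered.

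**Theorem 2 (Below the threshold).** *Let $c\le(1-\gamma)rT$ and $rT\le\gamma n/2$, and put $q=\lceil\gamma rT/4\rceil$. Let $\mathcal A$ be any $(\epsilon,\delta)$-DP algorithm on $qm$ records, with finite record and output spaces. There is an $(\epsilon,\delta)$-DP protocol that, except with probability $e^{-\gamma rT/4}$ over the schedule, outputs $\mathcal A$ applied to the records of the first $q$ distinct devices selected. The same holds for zCDP.*

*Proof:* See Appendix D.

Theorem 2 serves to locate the threshold. Its setup, a one-time truth table [17], has exponential size.

## VI. Utility Analysis

We now remove the logarithm of Theorem 1 for specific tasks and treat runs of any length. Throughout this section,
$$\rho\le1,\qquad0<\delta\le\frac1{48nmT},\qquad r\ge\log_2\frac{2T}\delta .$$

### A. Lower Bound for Learning

We use a sparse fingerprinting distribution [18], [19]. Divide the run into $W=\lfloor T/L\rfloor$ windows of length $L$. Draw $\mu_1,\dots,\mu_W$ independently and uniformly from $[-d^{-1/2},d^{-1/2}]^d$.

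Given these means, each record $j$ independently receives a bit $A_j\sim\mathrm{Bernoulli}(p)$ and vectors $\xi_{j,w}\in\{\pm d^{-1/2}\}^d$ with mean $\mu_w$. The bit and all coordinates are independent. The record equals $A_j\xi_{j,w}$ throughout window $w$, and zero after the last window.

**Lemma 3.** *Let the protocol be private as in Lemma 1. Suppose that at the end of each window $w$ the server outputs $Y_w$ with $\|Y_w\|\le1$ and $\mathbb E\|Y_w-\mu_w\|^2\le1/12$. Put $a=pmrL$.*

*(a) If $(1+\gamma)rL\le c$, then $a\ge\frac1{270}\sqrt{\gamma dLk_+/\rho}$.*

*(b) If $L=T$, then $a\ge\frac k{18}\sqrt{d/\rho}$.*

*Proof:* See Appendix E.

**Corollary 1 (Convex learning).** *Let $(1+\gamma)rT\le c\le n/2$. There is a convex, $2$-Lipschitz, $1$-smooth loss on the unit ball for which every protocol that is private as in Lemma 1 has, on some i.i.d. data distribution, expected excess population risk at least*
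$$\frac1{24}\min\Big\{1,\ \frac{\sqrt{\gamma dT/\rho}}{300N}\Big\}.$$

*Proof:* See Appendix F.

To interpret this, consider the scheme of [1] with one full-batch local step and each device used once. The noise in an averaged gradient has total variance $O(d/(\rho m^2r^2))$. In the usual bound for stochastic gradient descent, this contributes $O(\sqrt{dT/\rho}/N)$ to the excess risk. By Corollary 1, no cryptography improves this term. With a trusted server the term is $O(\sqrt{d/\rho}/N)$ [20].

### B. Minimax Error of Running Sums

A coalition can replay only about $c/r$ rounds. This suggests using independent noise for the latest $c/r$ rounds and the tree mechanism [21], [22] for older ones. Let $B$ be the power of two in $(n/(2r),\,n/r]$, and set
$$\Lambda=\ln(14nT/\delta),\qquad Q=13(2k+1)+2\Lambda^2,\qquad\sigma^2=6Q/\rho .$$

**Algorithm 2: Delayed release**

*Setup:* Every ordered pair $(i,j)$ of devices, including $i=j$, shares independent uniform pads for each round.

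*In round $t$:*

1. The cohort gives the server $s_t+\mathcal N(0,\sigma^2\mathbf I)$.
2. For each dyadic interval $I$ that ends at $t$ and has $2\le|I|\le B$, it draws Gaussian noise $z_I$. The variance per coordinate is $\sigma^2$ if $|I|=B$, and $\sigma^2\log_2B$ otherwise.
3. It Shamir-shares $s_t$ and these $z_I$ among all $n$ devices. The shares of device $j$ are masked by the sum of the pads $(i,j)$ over $i\in\Omega_t$ and stored at the server.
4. Each member unmasks its own stored shares. For every $I$ that has ended, it sends the server its share of $z_I+\sum_{t'\in I}s_{t'}$.
5. The server opens every sum for which it has $c+1$ shares. It covers the past with opened intervals and uses the releases of step 1 for the rest.

Steps 1–3 run inside the round's secure computation, in fixed-point arithmetic. The algorithm takes polynomial time and needs only pairwise setup, as in [1].

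**Theorem 3 (Running sums).** *There are absolute constants $c_0,c_1,C>0$ for which the following holds. Let $2r\le c\le n/2$ and $L=\min\{T,\lfloor c/(2r)\rfloor\}$.*

*(a) If $\rho\le c_0d$ and $(mr)^2L\ge dk_+/\rho$, then every protocol that is private as in Lemma 1 has*
$$V\ge c_1\,\frac d\rho\,k_+(k+L).$$

*(b) Algorithm 2 is $(\rho,\delta)$-zCDP and has*
$$V\le C\,\frac d\rho\,(k+\Lambda^2)(k+L+\Lambda^2).$$

*In particular, under the conditions of (a) and for $k\ge\Lambda^2$, the minimax error under $(\rho,\delta)$-zCDP is $\Theta\big(\frac d\rho(k^2+kc/r)\big)$.*

*Proof:* See Appendix G.

The second condition in (a) says that the noise over a window does not exceed the largest possible sum over it. The term $k^2$ is present even with a trusted server. The term $kc/r$ is the cost of collusion. For $k\ge\Lambda^2$, independent noise has error of order $dkT/\rho$, so it is no longer optimal in long runs.

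## VII. Related Work

The closest constructions are secure stateful aggregation [4] and the distributed matrix mechanism [5]. Both implement correlated noise by resharing secrets from one cohort to the next. In [4], each cohort must know the public keys of the following two. Theorems 1 and 3 show that some assumption of this kind is necessary against large coalitions.

Square-root lower bounds for summation are known for local and low-communication protocols [6], [7]. Tenenbaum et al. [8] characterize running sums with a bounded number of concurrent shufflers. Lowy and Razaviyayn [9] derive federated lower bounds from amplification by shuffling [16], for silos whose messages are private by themselves. Theorem 1 has the form of such an amplification result. The shuffling arguments do not apply in our setting, since a round may act on secret state that depends on the data of earlier cohorts. To our knowledge, no earlier lower bound on accuracy covers arbitrary cryptographic protocols in this model.

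Several ingredients are borrowed. Completing a protocol with corrupted parties comes from [14]. The difficulty of sending secrets to unknown future parties is studied in [23]. Tracking the conditional mean of an output is a classical technique for coin flipping [15], and identity (4) below is the fingerprinting lemma [18], [19]. Our upper bounds combine the standard tools of [12], [17], [21], [22]. The main new ingredient is the branching average with Lemma 2, which turns replay into a tight bound using only $(1+\gamma)rL$ colluders.

## VIII. Conclusions

When participants are unannounced, cryptography can replace a trusted server only once they outnumber the colluders. Until then every protocol loses a factor of about $\sqrt T$, and independent noise has the optimal privacy cost for convex learning. In longer runs, running sums still pay for independent noise over the latest $c/r$ rounds. We assumed independent uniform cohorts and did not optimize constants. Partly predictable availability, and the logarithmic gap in Theorem 3 for small $k$, remain open.

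## Appendix

### A. Proof of Lemma 1

On a schedule where the view is $\rho$-zCDP, the $\chi^2$-divergence between the two views is at most $e^{2\rho}-1\le9\rho$. By Cauchy–Schwarz, the conditional means of $\phi$ differ by at most $3\sqrt{\rho\,\mathbb E[\phi(\mathsf v')^2\mid\Omega]}$. The other schedules contribute at most $2\delta$.

Under $(\epsilon,\delta)$-DP, apply Definition 1 to the positive and negative parts of $\phi$. This gives
$$\mathbb E\phi(\mathsf v)-\mathbb E\phi(\mathsf v')\le(e^\epsilon-1)\,\mathbb E|\phi(\mathsf v')|+2\delta.\tag{3}$$
Since $e^\epsilon-1\le2\epsilon$ for $\epsilon\le1$, inequality (2) follows from Jensen's inequality. ∎

### B. Proof of Lemma 2

For (a) and (b), first omit the conditioning in step 1. By Markov's inequality the conditioning event has probability at least $1/2$. Restoring it therefore at most doubles the expectation of a nonnegative quantity.

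Let $H_l(z)$ be the average that defines $M_l$, with $Z_l$ replaced by $z$. The random function $H_l$ is independent of $(Z_l,Z_l^1,Z_l^2,b_l)$. Hence
$$h_l^0=H_l(Z_l),\qquad h_l^1=H_l(Z_l^1),\qquad h_l^2=H_l(Z_l^2)$$
are i.i.d. given $H_l$, and independent of $b_l$. We have $M_l=h_l^0$. Also $M_{l-1}=h_l^1$ if $b_l=1$, and $M_{l-1}=(h_l^1+h_l^2)/2$ if $b_l=2$. Thus, for any continuous $\Phi$,
$$\mathbb E\Phi(M_l)-\mathbb E\Phi(M_{l-1})=\frac\gamma2\,\mathbb E\Big[\frac{\Phi(h_l^1)+\Phi(h_l^2)}2-\Phi\Big(\frac{h_l^1+h_l^2}2\Big)\Big].$$
By convexity, $\mathbb E\|M_l-M_{l-1}\|^\nu\le\mathbb E\|h_l^1-h_l^2\|^\nu$ for $\nu=1,2$.

(a) For $\Phi(x)=\|x\|^2$ the bracket equals $\|h_l^1-h_l^2\|^2/4$. The left sides sum over $l$ to at most $1$. So $\sum_l\mathbb E\|M_l-M_{l-1}\|^2\le8/\gamma$, which becomes $16/\gamma$ after conditioning. The sampling errors $\tilde M_l-M_l$ are conditionally independent and centered, with second moments at most $1/R$. They add at most $2L/R$.

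(b) Take $\Phi(x)=x\ln x$. The inequality $(1+y)\ln(1+y)+(1-y)\ln(1-y)\ge y^2$ shows that the expected bracket is at least $\chi_l/4$, where
$$\chi_l=\mathbb E\,\frac{(h_l^1-h_l^2)^2}{h_l^1+h_l^2}\qquad(\text{with }0/0=0).$$
Every replay uses $L$ i.i.d. draws, so $M_0$ and all $h_l^j$ have mean $u$. We have $\mathbb E\Phi(M_L)\le0$ and $\mathbb E\Phi(M_0)\ge u\ln u$. Hence $\sum_l\chi_l\le(8/\gamma)\,u\ln(1/u)$. Two applications of Cauchy–Schwarz give
$$\sum_l\mathbb E|h_l^1-h_l^2|\le\sum_l\sqrt{2u\chi_l}\le4u\sqrt{L\ln(1/u)/\gamma}.$$
Conditioning doubles this bound, and sampling adds at most $2L/\sqrt R$.

(c) Condition on $D$, on $b_1,\dots,b_L$ and on $i\notin\mathcal C$. The last event constrains each used spare draw separately. If we also condition on $i\notin\Omega_l$, then $Z_l$ and the draws $Z_l^j$ with $j\le b_l$ are i.i.d. and independent of $H_l$. So $\Delta_l$ has conditional mean zero. The terms omitted from $U_i$ therefore have mean zero, and $U_i$ has the same mean as $\sum_l\Delta_l=\tilde M_L-\tilde M_0$. Finally, the estimates are unbiased, and $M_L$ is the real output, which is independent of $\mathcal C$. ∎

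### C. Proof of Theorem 1

Let $D,D'$ differ in their first record. Fix a $[0,1]$-valued test $F$ of the output, with means $u$ and $u'$ under $\mathcal A_\Pi(D)$ and $\mathcal A_\Pi(D')$. Let $\pi$ be the random assignment of records to the $nm$ slots. Put $J=\pi(1)$, and let $i$ be the device that owns slot $J$. Run Algorithm 1 with $L=T$, so that $|U_i|\le T$.

Write $\mathbb E^*$ for expectation conditioned on $i\notin\mathcal C$. Under this conditioning $\pi$ is still uniform. The value $M_0$ uses no data outside $\mathcal C$, so it is the same on $\pi D$ and $\pi D'$. Apply Lemma 2(c), and then (3) for each fixed $\pi$ and each fixed choice of the attack's randomness:
$$u'-u=\mathbb E^*[U_i(\pi D')-U_i(\pi D)]\le2\epsilon\,\mathbb E^*|U_i(\pi D)|+2T\delta .$$

Next we decouple $i$ from the assignment. Given $\mathcal C$, choose an independent uniform slot $J'$ outside $\mathcal C$. Let $\pi'$ be $\pi$ with the contents of $J$ and $J'$ exchanged. This changes at most two records, both outside $\mathcal C$, so
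$$\mathbb E^*|U_i(\pi D)|\le e^2\,\mathbb E^*|U_i(\pi'D)|+4T\delta .$$

The map $(\pi,J')\mapsto(\pi',J)$ is a bijection. Given $\mathcal C$, therefore, $J$ is a uniform slot outside $\mathcal C$. It is independent of $\pi'$, which is uniform subject to $\pi'(1)$ lying outside $\mathcal C$. Compare the law of $(\mathcal C,\pi',J)$ with the product of the three unconditioned laws. Its density is at most
$$\frac1{(1-|\mathcal C|/n)\Pr[i\notin\mathcal C]}\le4 .$$
Under the product law, $i$ is uniform and independent of the execution and the attack. Moreover $\sum_i|U_i|\le r\sum_l|\Delta_l|$. Lemma 2(b) now gives
$$\mathbb E^*|U_i(\pi'D)|\le\frac{4r}n\Big(8u\sqrt{T\ln(1/u)/\gamma}+\frac{2T}{\sqrt R}\Big).$$

Take $R=\lceil(60/\beta)^2\rceil$. Since $rT\le n/2$ and $64e^2<500$, these bounds combine to
$$u'\le u+500\,\epsilon\,\frac rn\sqrt{T/\gamma}\ u\sqrt{\ln(1/u)}+10T\delta+\beta .$$
The function $u\sqrt{\ln(1/u)}$ increases on $[0,1/2]$, so it is at most $(u+\beta)\sqrt{\ln(1/\beta)}$ on $[0,1]$. Hence $u'\le(1+\epsilon')u+\delta'\le e^{\epsilon'}u+\delta'$. All tests used are efficient when $F$ is efficient and $1/\beta$ is polynomial. ∎

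### D. Proof of Theorem 2

The setup gives each device a uniform pad for its data. It also builds a table with one entry for every ordered list of $q$ distinct devices and every possible list of their padded data. To fill an entry, it removes the pads and runs $\mathcal A$ with fresh coins. Each entry is Shamir-shared independently among all devices.

The first $q$ distinct devices selected, with ties broken by index, send their padded data to the server. These messages specify one entry. Starting with the round in which the list is completed, every selected device sends its share of that entry.

Fix the schedule. The padded data of devices outside $\mathcal C$ are uniform. Given them, the specified entry is distributed as $\mathcal A$ on the true records. The coalition holds at most $c$ shares of every other entry. Its view can thus be generated from its own data and one output of $\mathcal A$, which proves privacy.

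At most $q-1$ distinct devices appear before the round that completes the list. So the entry is opened if $c+q$ distinct devices appear in total. This holds whenever the number $X$ of repeated appearances is at most $3\gamma rT/4$. Given the past, the number of repeats in round $t$ is hypergeometric with mean at most $r^2(t-1)/n$. By (1),
$$\mathbb Ee^X\le e^{(e-1)(rT)^2/(2n)}\le e^{(e-1)\gamma rT/4}.$$
Markov's inequality gives $\Pr[X>3\gamma rT/4]\le e^{-\gamma rT/4}$. ∎

### E. Proof of Lemma 3

*Accuracy forces correlation.* Put $\psi_{j,w}=A_j(\xi_{j,w}-\mu_w)$. Then
$$\sum_j\mathbb E\langle Y_w,\psi_{j,w}\rangle=2\,\mathbb E\langle Y_w,\mu_w\rangle\ge\frac13.\tag{4}$$
To see the equality, write one coordinate of $\mu_w$ as $z/\sqrt d$, with $z$ uniform on $[-1,1]$. Let $g(z)$ be the conditional mean of the same coordinate of $Y_w$. Differentiating the law of the records in $z$ shows that this coordinate contributes $\mathbb E[(1-z^2)g'(z)]/\sqrt d$ to the left side. Integration by parts turns this into $2\,\mathbb E[zg(z)]/\sqrt d$. For the inequality, $\mathbb E\|\mu_w\|^2=1/3$ and Cauchy–Schwarz give $\mathbb E\langle Y_w,\mu_w\rangle\ge1/3-1/6$.

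*The attack keeps the correlation.* For (a), run Algorithm 1 on every window with $F=Y_w$ and $R=L$. Use the same spare draws and branch numbers in all windows, so that there is one coalition. Denote the outputs by $U_{i,w}$, and index the increments $\Delta_t$ by their round. For a record $j$ on device $i$, define
$$\phi_j=\sum_w\langle U_{i,w},\psi_{j,w}\rangle,\qquad|\phi_j|\le4T .$$
If $i\notin\mathcal C$, then $M_0$ for window $w$ depends on record $j$ only through earlier windows. Given those windows, the other records and the means, $\psi_{j,w}$ is centered. By Lemma 2(c) and (4),
$$\sum_j\mathbb E[\phi_j\mid i\notin\mathcal C]\ge W/3.\tag{5}$$

*Privacy limits the correlation.* Replace record $j$ by a copy that is independent given the means, but keep the original vectors $\psi_{j,w}$ in the test. Apply (2) to $\phi_j/(4T)$ with the means, both datasets and the attack's randomness fixed. Then average over these, conditioned on $i\notin\mathcal C$.

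The modified dataset has the original distribution. Given the means, it is independent of the vectors $\psi_{j,w}$, so the test has mean zero on it. The test vanishes when $A_j=0$. When $A_j=1$, the coordinates of the $\psi_{j,w}$ are conditionally independent and centered, with variance at most $1/d$. Jensen's inequality and $\Pr[i\notin\mathcal C\mid\Omega]\ge1/2$ give
$$\mathbb E[\phi_j\mid i\notin\mathcal C]\le3p\sqrt{\frac\rho d}\ \mathbb E\sqrt{2\sum_w\mathbb E\big[\|U_{i,w}\|^2\mid\Omega\big]}+8T\delta.\tag{6}$$

*Summing over devices.* Let $e_t=\mathbb E[\|\Delta_t\|^2\mid\Omega]$. Let $C_{i,t}$ be the number of times device $i$ is selected in the window containing $t$. By Cauchy–Schwarz,
$$\sum_w\mathbb E\big[\|U_{i,w}\|^2\mid\Omega\big]\le\sum_{t:\,i\in\Omega_t}C_{i,t}\,e_t .$$
At most $n_0=\min\{n,rT\}$ devices are ever selected. Put $K=\max_t\sum_{i\in\Omega_t}C_{i,t}$. By Cauchy–Schwarz again, the square roots under the expectation in (6) sum over devices to at most $\sqrt{2n_0K\sum_te_t}$.

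Given $\Omega_t$, the variable $\sum_{i\in\Omega_t}C_{i,t}-r$ is a sum of independent hypergeometric variables with total mean at most $r^2L/n\le r/2$. By (1), its exponential has mean at most $e^r$. Hence $\mathbb EK\le2r+\ln T\le3r$. Lemma 2(a) gives $\mathbb E\sum_te_t\le18W/\gamma$.

Summing (6) over all $nm$ records and comparing with (5), we obtain
$$\frac W3\le3pm\sqrt{\frac{108\,\rho\,n_0rW}{\gamma d}}+8nmT\delta .$$
The last term is at most $1/6\le W/6$. Using $WL\ge T/2$ and $rT/n_0=k_+$, we get
$$pmrL\ge\frac{\sqrt{\gamma dLk_+/\rho}}{18\sqrt{216}},$$
which proves (a).

For (b), take $\mathcal C=\emptyset$ and $\phi_j=\langle Y_1,\psi_{j,1}\rangle$. The same replacement argument gives $\mathbb E\phi_j\le3p\sqrt{\rho/d}+4\delta$. Summing over $j$ and using (4) yields $pnm\ge\sqrt{d/\rho}/18$. Since $a=pnmk$, the claim follows. ∎

### F. Proof of Corollary 1

Use the distribution of Lemma 3 with $L=T$ and
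$$p=\min\big\{1,\sqrt{\gamma dT/\rho}/(300N)\big\}.$$
The records are then constant in time and i.i.d. given $\mu_1$. The loss $\ell(\theta,x)=\frac p2\|\theta\|^2-\langle\theta,x\rangle$ has the stated properties, and its excess population risk is $\frac p2\|\theta-\mu_1\|^2$. If the expected risk were below $p/24$ for every $\mu_1$, Lemma 3(a) would give $pN\ge\sqrt{\gamma dT/\rho}/270$. This contradicts the choice of $p$. ∎

### G. Proof of Theorem 3

*Lower bound.* Use the distribution of Lemma 3 with a window length $L'$, and put $a=pmrL'$. Given the schedule and the means, the true sum over window $w$ has mean $a\mu_w$. Its variance is at most $p\sum_jC_j^2$, where $C_j\sim\mathrm{Binomial}(L',r/n)$ counts the uses of record $j$ in the window. The expectation of this bound is at most $a(1+rL'/n)$.

The difference of two outputs $\hat S_t$ estimates the window sum with mean squared error at most $4V$. Divide it by $a$ and project onto the unit ball to obtain $Y_w$. Then
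$$\mathbb E\|Y_w-\mu_w\|^2\le\frac{8V+2a(1+rL'/n)}{a^2}.$$
This is at most $1/12$ if $a\ge96\max\{1,rL'/n\}$ and $V\le a^2/192$. We make two choices:

- $L'=L$, $\gamma=1$ and $a=\sqrt{dLk_+/\rho}/300$.
- If $k\ge1$, also $L'=T$ and $a=k\sqrt{d/\rho}/300$.

In both cases $a\ge96\max\{1,rL'/n\}$ when $c_0$ is small enough. The assumption $(mr)^2L\ge dk_+/\rho$, together with $k,L\le T$, ensures $p\le1$. The two values of $a$ lie below the bounds of Lemma 3(a) and 3(b), respectively. So $V>a^2/192$ in each case. This proves (a), since $k+L\le2L$ when $k<1$.

*Arithmetic of Algorithm 2.* Round the input coordinates toward zero to a grid of width $1/(N\sqrt d)$. This does not increase norms, and it changes every running sum by at most $1$. Round the noise to the nearest grid point, which keeps it centered and at most doubles its magnitude. Since the sums lie on the grid, this rounding and reduction modulo a prime are post-processing of the Gaussian mechanism. By the Gaussian tail bound, a prime of polynomial bit length makes the contribution of wrap-around to the error at most $1$.

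*Good schedules.* Divide the rounds into at most $2k+1$ blocks of length $B$, the last possibly shorter. The number $X$ of times a given device is selected in a block is binomial with mean at most $1$. By (1), $\mathbb Ee^X\le e^{e-1}$, so $\Pr[X>\Lambda]\le6e^{-\Lambda}$. Using $e^y\le1+ye^y$ and $x^2e^{-x/2}\le2.2$ for $x\ge0$, we get
$$\mathbb E\exp\Big(\frac{X^2\mathbf 1\{X\le\Lambda\}}{2\Lambda}\Big)\le1+\frac{\mathbb E[X^2e^{X/2}]}{2\Lambda}\le e^{13/(2\Lambda)} .$$
Blocks are independent. By Markov's inequality, the sum of $X^2$ over blocks exceeds $Q$ with probability at most $(6T+1)e^{-\Lambda}\le\delta/(2n)$. Also, some cohort lies entirely in $\mathcal C$ with probability at most $T2^{-r}\le\delta/2$. So with probability at least $1-\delta$, every device has $\sum X^2\le Q$ and every cohort has a member outside $\mathcal C$. Fix such a schedule.

*Privacy.* For any one length up to $B$, the sums over the dyadic intervals of that length have joint sensitivity at most $2\sqrt Q$. Length $1$ and length $B$ each cost $2Q/\sigma^2=\rho/3$. The intermediate lengths together cost at most $\rho/3$. The collection of all noisy sums is therefore $\rho$-zCDP.

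It remains to generate the view from this collection.

- Every stored share of a device outside $\mathcal C$ is masked by a pad that the coalition does not know and that masks nothing else. These messages are uniform and independent.
- The coalition's own shares are uniform and independent of the secrets.
- The shares sent for an interval $I$ lie on a polynomial that includes the fresh sharing of $z_I$. It is uniform, independently for each $I$, among the polynomials consistent with the noisy sum and the coalition's shares.

So the view is a post-processing of the noisy sums.

*Error.* In round $t$, let $t'$ be the last round such that rounds $t',\dots,t$ contain more than $c$ distinct devices. Set $t'=0$ if there is none. Every interval that ends by $t'$ has been opened. The server covers $[1,t']$ with at most $2k$ intervals of length $B$ and at most $\log_2B$ shorter ones. It covers $(t',t]$ with single rounds.

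Reveal the cohorts backwards from $t$. While at most $c\le n/2$ devices have been seen, each round adds at least $r/2$ new ones in expectation. The count stops at no more than $c+r$. Optional stopping gives
$$\mathbb E(t-t')\le\min\{T,\,2c/r+2\}\le12L .$$
The noise terms are independent and centered, so $V=O\big(d\sigma^2(k+\log^2B+L)\big)$. Since $\sigma^2=O((k+\Lambda^2)/\rho)$ and $\log B=O(\Lambda)$, this proves (b).

Finally, if $k\ge\Lambda^2$ then $T\ge n/r$, so $L=\Theta(c/r)$ and the two bounds match. ∎
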